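# Unbounded-Context Linear System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear systems in $\mathbb R^d$ whose state depends on their entire past, with no mixing assumption and no rate of decay for the lag matrices. From $N$ trajectories of length $T$, started from rest and driven by Gaussian noise, we wish to estimate the first $q$ lag matrices. The difficulty changes abruptly with $N$. If $N\ge d$, an estimator based on spectral factorization has squared error $\tilde O\big(qd^2/((N-d+1)T)\big)$, whatever the context length, even for marginally stable systems. For $N\ge 2d$, this is, up to logarithms, the minimax rate for a system with only $q$ lags. If $N\le d-2$ is fixed, every estimator has worst-case squared error $\Omega(1/\ln^4T)$ on the first matrix alone. The same obstruction holds for a long but finite context $p$ once $pd>6NT$.

## 1 Introduction

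The non-asymptotic theory of linear system identification was developed for first-order recursions (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Yüksel, Even and Flammarion (2025) extended it to the long-context model
$$x_t=\sum_{k=1}^{p}A_k^\star x_{t-k}+\xi_t,\qquad x_t\in\mathbb R^d .\tag{1}$$
From $N$ trajectories of length $T$, they obtain the squared error $\tilde O(pd^2/(N(T-p)))$, with no dependence on a mixing time.

This rate is informative only when the data outnumber the parameters. When $p$ is comparable to $T$, or infinite, one may still hope to learn the first few matrices. Yüksel et al. raise this question under the name of *misspecification*. They propose fitting a shorter model and leave marginally stable systems open. However, the shorter fit is biased even for strictly stable systems (Proposition 3.1). The question therefore remains: can *any* estimator learn the first $q$ matrices at a cost that does not depend on the others?

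We show that the answer depends on the number of trajectories.

**(i)** With $N\ge d$, the first $q$ matrices can be learned with squared error $\tilde O(1/T)$, uniformly over all context lengths and without mixing. In particular, one trajectory suffices for a scalar autoregression of infinite order.

**(ii)** With $N\ge2d$, the error is $\tilde O(qd^2/(NT))$. This is optimal up to logarithms even if all later matrices are known to vanish. The rate extends to sub-Gaussian noise under a slightly stronger condition on $N$.

**(iii)** With $N\le d-2$, no estimator learns $A_1^\star$ at any polynomial rate in $T$. This locates the threshold to within one trajectory. We do not settle the case $N=d-1$.

## 2 Related works

For first-order systems, Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) prove rates that do not deteriorate with slow mixing, and Zhou and Tu (2026) sharpen the parameter error bounds. Tu et al. (2024) show that regression on trajectories has the i.i.d. prediction rate once $N$ is at least of the order of the covariate dimension, which is $pd$ in (1). Our threshold is at $d$ and persists when $p=\infty$. When inputs are observed, the first Markov parameters can be found by regressing on them (Oymak and Ozay, 2019; Simchowitz et al., 2019). In (1), the driving noise is not observed.

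Infinite-order autoregressions are usually estimated by fitting a slowly growing number of lags (Berk, 1974; Lewis and Reinsel, 1985; Goldenshluger and Zeevi, 2001). These analyses, including the recent one of Liu et al. (2026), require stability and control of the omitted tail of the coefficients. In our class, this tail can have constant size for every cutoff below $T-1$. Estimators that factorize a smoothed spectral estimate (Bhansali, 1974; Krampe et al., 2018) similarly rely on regularity of the spectrum.

Our estimator combines three older ideas. Davis and Jones (1968) estimate the innovation variance by averaging the logarithm of the *unsmoothed* periodogram. Exponential weighting is standard in homomorphic deconvolution (Schafer, 1969). Equivariance, which makes the error independent of the unknown system, is a principle of blind source separation (Cardoso and Laheld, 1996). The analysis involves matrix power series with Gaussian coefficients, whose complex version was studied by Krishnapur (2009). To our knowledge, neither the uniform rate nor the threshold was known.

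## 3 Problem setting

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $M^*$ for the conjugate transpose. An integral without limits is an average over $z=e^{i\omega}$ on the unit circle. The letters $c,C$ denote positive absolute constants.

### 3.1 Data generation process

Let $p\in\mathbb N\cup\{\infty\}$ and $T\ge2$. We observe $N$ independent copies of (1) at times $0\le t<T$. As in Yüksel et al. (2025), the system starts from rest: $x_t=0$ for $t<0$. The matrices $X_t,\Xi_t\in\mathbb R^{d\times N}$ collect the states and the noise at time $t$.

**Assumption 3.1.** The entries of all the $\Xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

**Definition 3.1.** For $\boldsymbol A=(A_k)_{k\ge1}$, let $M_{\boldsymbol A}\in\mathbb R^{Td\times Td}$ have block $(t,s)$ equal to $A_{t-s}$ for $t>s$ and zero otherwise. Let $L_{\boldsymbol A}=(I-M_{\boldsymbol A})^{-1}$, and let $\kappa(\boldsymbol A)$ be its condition number. For $D,K\ge1$, set
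$$\mathcal A_p(D,K)=\{\boldsymbol A:\ A_k=0\text{ for }k>p,\ \ \|M_{\boldsymbol A}\|\le D,\ \ \kappa(\boldsymbol A)\le K\}.$$

These are the quantities used by Yüksel et al. The condition $\sum_k\|A_k\|\le D$ implies $\|M_{\boldsymbol A}\|\le D$. Marginally stable systems correspond to $K$ polynomial in $T$. Only lags $k<T$ affect the data, and we write
$$a_{\boldsymbol A}(z)=I-\sum_{k=1}^{T-1}A_kz^k,\qquad a_\star=a_{\boldsymbol A^\star}.$$

### 3.2 Misspecification

The minimax risk for the first $q$ lags is
$$\mathfrak R_q(p)=\inf_{\hat{\boldsymbol A}}\ \sup_{\boldsymbol A^\star\in\mathcal A_p(D,K)}\ \mathbb E\sum_{k=1}^q\|\hat A_k-A_k^\star\|_F^2 .$$
Dropping the later lags does not give a consistent estimator.

**Proposition 3.1.** Let $d=1$, $p=2$ and $A_1^\star=A_2^\star=1/4$. As $T\to\infty$, least squares with one lag converges almost surely to $1/3$, with or without the constraint $|A_1|\le1$.

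*Proof.* The system is stable, so the estimate converges to the stationary lag-one autocorrelation $\varrho$. The Yule–Walker equation $\varrho=A_1^\star+A_2^\star\varrho$ gives $\varrho=1/3$. ∎

This system satisfies the hypotheses of Theorem 4.3 of Yüksel et al. (2025), whose bound tends to zero. That theorem therefore does not hold as stated. The step that fails is in their Corollary C.4, where an operator norm is taken out of a trace of indefinite sign.

### 3.3 Minimum-phase least squares

For a sufficiently large absolute constant $C_0$, set
$$\Lambda=C_0\ln(2KNT),\qquad r=e^{-\Lambda/T},\qquad \rho=e^{-1/q}.$$

**Step 1.** Form the damped transform $Y(z)=\sum_{t<T}r^tX_tz^t$. Compute its *outer*, or minimum-phase, factor. This is a $d\times d$ matrix polynomial $\hat\Phi$, invertible on $|z|\le1$, such that
$$\hat\Phi(z)\hat\Phi(z)^*=Y(z)Y(z)^*\qquad\text{for }|z|=1 .$$
If $YY^*$ is singular somewhere on the circle, return $\hat{\boldsymbol A}=0$.

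**Step 2.** Run damped, constrained least squares on $\hat\Phi$ in place of the data:
$$\hat{\boldsymbol A}\in\operatorname*{argmin}_{\|M_{\boldsymbol A}\|\le D}\ \int\|a_{\boldsymbol A}(r\rho z)\,\hat\Phi(\rho z)\|_F^2 .\tag{2}$$

The minimization is over all $T-1$ lags, and the first $q$ are reported. The estimator uses neither $p$ nor $\sigma$. Step 1 can be written as a semidefinite program (McLean and Woerdeman, 2002), and Step 2 is a convex quadratic problem with an operator norm constraint. Both have polynomial size, and we treat them as solved exactly.

## 4 Unbounded-context linear system identification

Our first result is a rate in which the context length does not appear.

**Theorem 4.1.** Let Assumption 3.1 hold, with $N\ge d$ and $1\le q\le T/\Lambda$. For every $\boldsymbol A^\star\in\mathcal A_\infty(D,K)$, the estimator (2) satisfies
$$\mathbb E\sum_{k=1}^q\|\hat A_k-A_k^\star\|_F^2\le CD^2\Lambda^4\,\frac{qd^2}{(N-d+1)\,T}.$$

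The bound has no approximation term for the lags beyond $q$. Stability enters only through $\ln K$, so $\Lambda=O(\ln NT)$ for marginally stable systems. For $N\ge2d$, the rate is optimal in $q,d,N,T$ up to logarithms.

**Proposition 4.1.** Under the conditions of Theorem 4.1, if $K\ge3$, then $\mathfrak R_q(q)\ge c\,qd^2/(NT)$.

**Sub-Gaussian noise.** The same estimator works beyond the Gaussian case.

**Theorem 4.2.** Suppose that the noise entries are independent and centered, with variance $\sigma^2$ and sub-Gaussian norm at most $\gamma\sigma$. There is a constant $C_\gamma$ such that, if $N\ge C_\gamma(d+\Lambda)$ and $1\le q\le T/\Lambda$, then for every $\boldsymbol A^\star\in\mathcal A_\infty(D,K)$,
$$\mathbb E\sum_{k=1}^q\|\hat A_k-A_k^\star\|_F^2\le C_\gamma D^2\Lambda^4\,\frac{qd^2}{NT}.$$

**Few trajectories.** Below the threshold, long trajectories give almost no help.

**Theorem 4.3.** There is an absolute constant $C_2$ for which the following holds. Let Assumption 3.1 hold, put $\lambda=\lceil C_2N\ln(2NT)\rceil$, and let $D\ge4$ and $K\ge e^\lambda$. Suppose that either

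- **(a)** $p=\infty$ and $N\le d-2$, or
- **(b)** $400\lambda^2\le p\le T$ and $(N+1)\lceil 2T/p\rceil<d$.

Then
$$\mathfrak R_1(p)\ge\frac{c}{N^5\ln^4(2NT)} .$$

The dimension condition in (b) holds whenever $pd>6NT$. It also holds for $N=1$, $d=9$ and $p=T/2$. Thus the condition $NT\gg qd^2$ does not by itself give a parametric rate for the first $q$ lags.

**Corollary 4.1.** Under Assumption 3.1, fix $d$, $N$ and $D\ge4$, and let $K=T^\beta$ for a fixed $\beta\ge 2C_2d$. As $T\to\infty$,
$$\mathfrak R_1(\infty)=\begin{cases}\tilde\Theta(1/T)&\text{if }N\ge d,\\ \Omega(1/\ln^4T)&\text{if }N\le d-2.\end{cases}$$

## 5 Discussion

**Why the context length disappears.** From rest, the data are the product of the power series $a_\star^{-1}$ and $\Xi(z)=\sum_t\Xi_tz^t$, truncated at order $T$. Damping makes the truncation negligible. Taking the outer factor commutes with multiplication by a causally invertible filter. Hence $\hat\Phi$ is, up to a negligible error, $a_\star(rz)^{-1}$ times the outer factor of pure noise. That factor is nearly constant at the scale of the first $q$ lags, although the periodogram itself does not concentrate. Smoothing the periodogram would destroy this identity.

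**Why $d$ trajectories.** At each frequency, the data form a $d\times N$ matrix. If $N\le d-2$, the first $d-1$ rows span $\mathbb C^N$ at every point of the disc. Any signal in the last row can then be explained as a causal filter of the others. For $N=d-1$, this fails at the zeros of a determinant, and neither of our arguments applies.

**Starting from rest.** The initial condition is essential. Consider the two scalar Gaussian systems whose nonzero coefficients are
$$A_1=\mp\tfrac1{16},\qquad A_T=\tfrac14,\qquad A_{T+1}=\pm\tfrac14 .$$
By the Levinson–Durbin recursion, their partial autocorrelations are $0,\dots,0,\frac14,\pm\frac14$. In the stationary regime, any $T$ consecutive states are therefore i.i.d. with variance $(16/15)^2\sigma^2$ under both systems. No number of stationary trajectories of length $T$ identifies $A_1$. One trajectory from rest estimates it with squared error $\tilde O(1/T)$.

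**Stability.** The systems in the proof of Theorem 4.3 are stable autoregressions of finite order, but their condition number is polynomial in $T$ for fixed $N$. The theorem does not address classes with bounded $K$.

## 6 Conclusion

For systems started from rest, $d$ trajectories make the short-range dynamics learnable at a parametric rate in $T$, regardless of the context length. With $d-2$ trajectories, no polynomial rate is possible.

Three questions remain. What is the rate when $N=d-1$? Can $N-d+1$ be replaced by $N$ in Theorem 4.1? What is the rate for $N<d$ when $K$ is bounded, or when $pd\ll NT$?

## Organization of the Appendix

- Appendix A outlines the two main arguments.
- Appendix B collects tools on outer factors and Gaussian power series.
- Appendix C proves Theorems 4.1 and 4.2.
- Appendix D proves Theorem 4.3 and Proposition 4.1.

By scale invariance, we take $\sigma=1$ throughout.

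## A Sketch of proof

For the upper bound, let $\Phi$ be the outer factor of the damped noise and put $V_\zeta=\Phi(\zeta)\Phi(\zeta)^*$. A deterministic argument bounds the estimation error by the distance of $V_\zeta$ from a multiple of the identity on the circle $|\zeta|=\rho$. The matrix $\ln V_\zeta$ has an explicit gradient bound, so the Gaussian Poincaré inequality controls its variance. Its mean is scalar by orthogonal invariance. The mean is therefore determined by its trace, which is an explicit integral of a log-determinant.

For the lower bound, we let $N+1$ coordinates resonate strongly in a narrow frequency band. They drive one more coordinate through tiny random coefficients spread over all lags. The corona theorem shows that this random input can imitate every sinusoid in the band after a short delay. We then alter the last coordinate's own dynamics inside the band. This changes $A_1^\star$ but barely changes the law of the data.

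## B Preliminary tools

### B.1 Outer factors

We use the following factorization theorem (Gohberg and Krein, 1958). Let $W$ be a positive definite $d\times d$ function on the unit circle with absolutely summable Fourier coefficients. Then $W=\Phi\Phi^*$, where $\Phi$ and $\Phi^{-1}$ are power series with absolutely summable coefficients. The outer factor $\Phi$ is unique up to a constant unitary matrix on the right. If $W$ is a trigonometric polynomial of degree $n$ with real coefficients, $\Phi$ can be chosen as a real polynomial of degree at most $n$ (Fejér–Riesz).

For $|\zeta|<1$, let $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$ and $V_\zeta(W)=\Phi(\zeta)\Phi(\zeta)^*$. Let $\mathcal H$ be the space of conjugates of $\mathbb C^d$-valued $H^2$ functions, with squared norm $\int P_\zeta\|v\|^2$. Let $\iota:\mathbb C^d\to\mathcal H$ be the inclusion of constants, so that $\iota^*v=v(\zeta)$.

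**Lemma B.1.** Let $H$ be Hermitian with absolutely summable Fourier coefficients. Put $\Theta=\Phi^{-1}H\Phi^{-*}$, and let $\mathcal T$ be the compression to $\mathcal H$ of multiplication by $\Theta$.

1. $\ln\det V_\zeta(W)=\int P_\zeta\ln\det W$.
2. The map $W\mapsto V_\zeta(W)$ is monotone and positively homogeneous, and $V_\zeta(I)=I$.
3. If $W+H\succ0$, then $V_\zeta(W+H)^{-1}=\Phi(\zeta)^{-*}\,\iota^*(I+\mathcal T)^{-1}\iota\,\Phi(\zeta)^{-1}$.
4. $\big\|\frac{d}{ds}\big|_{s=0}\ln V_\zeta(W+sH)\big\|_F\le\|\int P_\zeta\Theta\|_F$.

*Proof.* Part 1 holds because $\ln|\det\Phi|$ is harmonic. Next,
$$u^*V_\zeta(W)u=\min\Big\{\int P_\zeta\,v^*Wv:\ v\in\mathcal H,\ v(\zeta)=u\Big\}.$$
Indeed, Jensen's inequality gives $\int P_\zeta\|\Phi^*v\|^2\ge\|\Phi(\zeta)^*u\|^2$, with equality for $v=\Phi^{-*}\Phi(\zeta)^*u$. This proves part 2.

Apply the formula to $W+H$ and substitute $v'=\Phi^*v$. We then minimize $\langle v',(I+\mathcal T)v'\rangle$ subject to $\iota^*v'=\Phi(\zeta)^*u$. The minimum is the quadratic form of $(\iota^*(I+\mathcal T)^{-1}\iota)^{-1}$ at $\Phi(\zeta)^*u$, which proves part 3.

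By part 3, the derivative of $V=V_\zeta$ in the direction $H$ is $\dot V=\Phi(\zeta)(\int P_\zeta\Theta)\Phi(\zeta)^*$. In an eigenbasis of $V$, the derivative of the logarithm multiplies entry $(i,j)$ by
$$\frac{\ln v_i-\ln v_j}{v_i-v_j}\le(v_iv_j)^{-1/2}.$$
Its norm is thus at most $\|V^{-1/2}\dot VV^{-1/2}\|_F$. Since $V^{-1/2}\Phi(\zeta)$ is unitary, part 4 follows. ∎

### B.2 Gaussian matrices

Let $n\le n'$ and $\nu=n'-n+1$. For independent real standard Gaussian $n\times n'$ matrices $G,G'$ and $0\le\tau<1$, set
$$G_\tau=\sqrt{\tfrac{1+\tau}2}\,G+i\sqrt{\tfrac{1-\tau}2}\,G'.$$
For $\epsilon>0$, define
$$h(\tau)=\tfrac1n\mathbb E\operatorname{Tr}(G_\tau G_\tau^*+\epsilon I)^{-1},\qquad \mu(\tau)=\tfrac1n\mathbb E\ln\det(G_\tau G_\tau^*+\epsilon I).$$

**Lemma B.2.**

1. For $s>0$ and $u=1/(ns^2)$, we have $\mathbb P(\sigma_{\min}(G_\tau)\le s)\le en\,(1+2u+(1-\tau^2)u^2)^{-\nu/2}$.
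2. $h(\tau)\le\min\Big\{\dfrac1\epsilon,\ \dfrac{3\ln(e+1/\epsilon)}{\nu\sqrt{1-\tau^2}}\Big\}$.
3. $|\mu'(\tau)|\le h(\tau)$ and $\mu(0)\ge\ln n'-2$.

*Proof.* Let $\delta_i$ be the distance from row $i$ to the span of the other rows. Given those rows, $\delta_i$ is the norm of a projection onto a complex subspace of dimension $\nu$. Thus $\delta_i^2$ has the law of $\sum_{j\le2\nu}\lambda_jg_j^2$, where the $g_j$ are independent standard normal, $\lambda_j\in[\frac{1-\tau}2,\frac{1+\tau}2]$ and $\sum_j\lambda_j=\nu$. By concavity of $\lambda\mapsto\ln(1+2u\lambda)$,
$$\mathbb Ee^{-u\delta_i^2}\le(1+2u+(1-\tau^2)u^2)^{-\nu/2}.\tag{3}$$
If $\sigma_{\min}\le s$, then some $\delta_i^2\le ns^2$. Markov's inequality gives part 1.

The reciprocal of the $i$-th diagonal entry of $(G_\tau G_\tau^*+\epsilon I)^{-1}$ is
$$\min_{v_i=1}\big(\|v^*G_\tau\|^2+\epsilon\|v\|^2\big)\ge\delta_i^2+\epsilon.$$
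So $h(\tau)$ is at most the integral of the right side of (3) against $e^{-\epsilon u}du$ over $u>0$. For $\nu\ge3$, this integral is at most $1/(\nu-2)\le3/\nu$. For $\nu\le2$, put $b=\sqrt{1-\tau^2}$. The integral is then at most $\int_0^\infty e^{-\epsilon u}(1+bu)^{-1}du\le b^{-1}\ln(1+1/\epsilon)$. The bound $1/\epsilon$ is immediate. This proves part 2.

Let $f(M)=\ln\det(MM^*+\epsilon I)$, and let $\partial_{ij}$ be the Wirtinger derivative in $M_{ij}$. With $\bar M$ held fixed, the determinant is affine in $M_{ij}$. Hence $\partial_{ij}^2f=-(\partial_{ij}f)^2$. Gaussian integration by parts gives $n\mu'(\tau)=\operatorname{Re}\mathbb E\sum_{ij}\partial_{ij}^2f(G_\tau)$. Moreover,
$$\sum_{ij}|\partial_{ij}f|^2=\|M^*(MM^*+\epsilon I)^{-1}\|_F^2\le\operatorname{Tr}(MM^*+\epsilon I)^{-1},$$
so $|\mu'|\le h$.

Finally, $\det G_0G_0^*$ is a product of Gamma variables with shapes $\nu,\dots,n'$. A Gamma variable of shape $j$ has expected logarithm at least $\ln j-1$. Therefore $\mu(0)\ge\frac1{n'}\ln n'!-1\ge\ln n'-2$. ∎

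### B.3 Gaussian power series

Let $\Xi(z)=\sum_{t\ge0}\Xi_tz^t$ have independent real standard Gaussian $n\times n'$ coefficients. Comparing second moments shows that, up to a deterministic phase,
$$\Xi(z)\overset{d}=\frac{G_{\tau_z}}{\sqrt{1-|z|^2}},\qquad \tau_z=\frac{1-|z|^2}{|1-z^2|},\qquad 1-\tau_z^2=\frac{4(\operatorname{Im}z)^2}{|1-z^2|^2}\ge(\operatorname{Im}z)^2.\tag{4}$$

**Lemma B.3.** Let $1/e\le r\le1-1/(2T)$, $Q=2n'T$ and $\eta=Q^{-C_1}$, where $C_1$ is a large absolute constant. Let $S$ be the circle $|z|=r$ if $n'=n$, and the disc $|z|\le r$ if $n'>n$. With probability at least $1-1/(10Q)$, for all $z\in S$,
$$\sigma_{\min}(\Xi(z))\ge\eta,\qquad \|\Xi(z)\|^2\le\frac{Cn'\ln Q}{1-r^2}\le\eta^{-2}.$$

*Proof.* On the disc, $\Xi$ has Lipschitz constant at most $\sum_ttr^{t-1}\|\Xi_t\|_F$, whose mean is at most $Q^2$. Outside an event of probability $1/(30Q)$, this constant is at most $30Q^3$. The upper bound then follows from the Gaussian operator norm tail at $O(Q^3)$ points of the circle and the maximum principle.

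Let $j\in\{1,2\}$ be the real dimension of $S$, so that $j\le\nu$. Use Lemma B.2(1), equation (4) and the inequality $2u+y^2u^2\ge u^{5/4}|y|^{1/2}$. They give
$$\mathbb P\big(\sigma_{\min}(\Xi(z))\le2\eta\big)\le Cn^3\eta^{5j/4}|\operatorname{Im}z|^{-j/4}.$$
Hence $\{z\in S:\sigma_{\min}\le2\eta\}$ has expected $j$-dimensional measure at most $Cn^3\eta^{5j/4}$. If the Lipschitz bound holds and $\sigma_{\min}<\eta$ somewhere on $S$, this set has measure at least $c(\eta/Q^3)^j$. By Markov's inequality, this has probability at most $CQ^9\eta^{1/4}$, which is small enough when $C_1$ is large. ∎

### B.4 The corona theorem

**Theorem B.1** (Carleson, 1962; in this form, Rosenblum, 1980). Let $f_1,\dots,f_n$ be analytic in an open disc, with $0<\delta^2\le\sum_j|f_j|^2\le1$. Then there are analytic functions $u_j$ such that $\sum_ju_jf_j=1$ and $|u_j|\le C\delta^{-4}$.

## C Proof of Theorems 4.1 and 4.2

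Extend the noise by independent standard Gaussian matrices $\Xi_t$ for $t\ge T$. Set
$$Z(z)=\Xi(rz),\quad m=\frac1{1-r^2},\quad \eta=(2NT)^{-C_1},\quad W=ZZ^*+\eta^3I,\quad \nu=N-d+1.$$
The condition $q\le T/\Lambda$ gives $r^q\ge1/e$ and $T/(2\Lambda)\le m\le T$. We take $C_0$ large compared with $C_1$, and note that $r^T=(2KNT)^{-C_0}$.

### C.1 Removing the system

**Lemma C.1.**

1. If $\|M_{\boldsymbol A}\|\le D$, then $\|I-a_{\boldsymbol A}(z)\|\le2D$ for $|z|\le r$.
2. The matrix $a_\star(z)$ is invertible for $|z|\le r$.
3. We have $a_\star(rz)Y(z)=Z(z)+R(z)$, where $\sup_{|z|=1}\|R(z)\|\le\eta^2$ with probability at least $1-1/(NT)$.

*Proof.* For a unit vector $u$, let $v=(z^tu)_{t<T}$. Block $t$ of $M_{\boldsymbol A}^\top v$ differs from $z^t(I-a_{\boldsymbol A}(z))^\top u$ by at most $TDr^T$. Therefore
$$\|(I-a_{\boldsymbol A}(z))^\top u\|\,\|v\|\le D\|v\|+T^{3/2}Dr^T.$$
Since $\|v\|\ge1$, part 1 follows.

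Both $L_{\boldsymbol A^\star}$ and its inverse have norm at least one, so both have norm at most $K$. Let $L(z)=\sum_{t<T}L_tz^t$ be formed from the first block column of $L_{\boldsymbol A^\star}$. All terms of $a_\star L-I$ have degree at least $T$. Its norm on $|z|\le r$ is thus at most $T^2K^2r^T<1$, which proves part 2.

By (1), the coefficients of $R$ below degree $T$ vanish. Since $\mathbb E\|X_t\|\le TKN$,
$$\mathbb E\sup\|R\|\le r^T\big(T^3K^2N+N/(1-r)\big).$$
Part 3 follows from Markov's inequality. ∎

Put $\tilde W=(Z+R)(Z+R)^*$. If $\tilde W\succ0$ on the circle, then $YY^*\succ0$ as well. In that case, part 2 shows that
$$\tilde\Phi(z):=a_\star(rz)\hat\Phi(z)\quad\text{is an outer factor of }\tilde W.\tag{5}$$

### C.2 A deterministic error bound

For $V\succ0$, let $\phi(V)=\operatorname{Tr}V-d-\ln\det V\ge0$.

**Lemma C.2.** Suppose that $\tilde W\succ0$. For any $\bar v>0$, let $\mathcal J=\int\phi\big(V_{\rho z}(\tilde W)/\bar v\big)$. Then
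$$\sum_{k\le q}\|\hat A_k-A_k^\star\|_F^2\le CD^2\mathcal J.$$

*Proof.* Write $\tilde V_\zeta=V_\zeta(\tilde W)$. Parseval's identity and the harmonicity of $\ln\det\tilde V_\zeta$ give
$$\int\|\tilde\Phi(\rho z)-\tilde\Phi(0)\|_F^2=\int\operatorname{Tr}\tilde V_{\rho z}-\operatorname{Tr}\tilde V_0=\bar v\big(\mathcal J-\phi(\tilde V_0/\bar v)\big)\le\bar v\mathcal J.$$
Every function $a_{\boldsymbol A}(r\rho z)\hat\Phi(\rho z)$ has constant term $\tilde\Phi(0)$. So (2) also minimizes the $L^2$ distance to this constant. The true parameter is feasible. With $\Delta(z)=(a_{\hat{\boldsymbol A}}-a_\star)(r\rho z)$, equation (5) and the triangle inequality give
$$\int\|\Delta(z)\hat\Phi(\rho z)\|_F^2\le4\bar v\mathcal J.$$

Fix $z$. Since $x-1-\ln x\ge1/e$ for $x\le1/e$, at most $e\,\phi(\tilde V_{\rho z}/\bar v)$ eigenvalues of $\tilde V_{\rho z}$ lie below $\bar v/e$. By (5) and $\|a_\star\|\le3D$, at most that many eigenvalues of $\hat\Phi(\rho z)\hat\Phi(\rho z)^*$ lie below $\bar v/(9eD^2)$. On their eigenspace, use the bound $\|\Delta\|\le4D$ from Lemma C.1. This yields
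$$\|\Delta(z)\|_F^2\le\frac{9eD^2}{\bar v}\|\Delta(z)\hat\Phi(\rho z)\|_F^2+16eD^2\,\phi(\tilde V_{\rho z}/\bar v).$$
Integrating gives $\sum_{k<T}(r\rho)^{2k}\|\hat A_k-A_k^\star\|_F^2\le52eD^2\mathcal J$. Finally, $(r\rho)^{2q}\ge e^{-4}$. ∎

### C.3 Concentration of the outer factor

We use Lemma B.2 with $n=d$, $n'=N$ and $\epsilon=\eta^3/m$. Set
$$F_\zeta=\ln V_\zeta(W),\qquad \bar v=me^{\mu(0)}\ge mN/e^2.$$

**Proposition C.1.** Under Assumption 3.1,
$$\mathbb E\int\|F_{\rho z}-(\ln\bar v)I\|_F^2\le C\Lambda^2\frac{qd^2}{\nu m}.$$

*Proof.* We bound the variance and the bias separately.

**Variance.** The derivative of $W$ in entry $(i,n)$ of $\Xi_t$ is $r^tz^te_ie_n^\top Z^*$ plus its adjoint. By Lemma B.1(4),
$$\|\partial_{t,i,n}F_\zeta\|_F\le2\Big\|\int z^tP_\zeta\,(\Phi^{-1}e_i)(\Phi^{-1}Ze_n)^*\Big\|_F .$$
Sum the squares using Bessel's inequality in $t$. Since $\|\Phi^{-1}Z\|_F^2\le d$,
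$$\sum_{t,i,n}\|\partial_{t,i,n}F_\zeta\|_F^2\le4d\int P_\zeta^2\operatorname{Tr}W^{-1}.$$
The average of $P_\zeta(z)^2$ over $|\zeta|=\rho$ is $(1+\rho^2)/(1-\rho^2)\le2q$. Thus, for every realization of the noise,
$$\int\sum_{t,i,n}\|\partial_{t,i,n}F_{\rho z}\|_F^2\le8qd\int\operatorname{Tr}W^{-1}.\tag{6}$$

By (4), $\mathbb E\operatorname{Tr}W(z)^{-1}=(d/m)h(\tau_{rz})$. Lemma B.2(2) gives
$$h(\tau_{rz})\le\min\{1/\epsilon,\ C\Lambda/(\nu|\sin\omega|)\}.$$
Splitting the integral at $|\sin\omega|=\epsilon/\nu$ shows that $\int h(\tau_{rz})\le C\Lambda^2/\nu$. The Gaussian Poincaré inequality, applied entrywise, and (6) now give
$$\mathbb E\int\|F_{\rho z}-\mathbb EF_{\rho z}\|_F^2\le C\Lambda^2\frac{qd^2}{\nu m}.$$

**Bias.** For a real orthogonal matrix $O$, replacing $\Xi$ by $O\Xi$ preserves its law and replaces $F_\zeta$ by $OF_\zeta O^\top$. Hence $\mathbb EF_\zeta$ is a multiple of $I$. Taking traces and using Lemma B.1(1),
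$$\mathbb EF_\zeta-(\ln\bar v)I=\Big(\int P_\zeta\,\big(\mu(\tau_{rz})-\mu(0)\big)\Big)I.$$
Lemma B.2 gives $|\mu(\tau)-\mu(0)|\le C\Lambda\arcsin(\tau)/\nu\le C\Lambda\tau/\nu$. Also, $\int\tau_{rz}^2=(1-r^2)^2/(1-r^4)\le1/m$. Poisson averaging is a contraction in $L^2$, so
$$\int\|\mathbb EF_{\rho z}-(\ln\bar v)I\|_F^2\le\frac{C\Lambda^2d}{\nu^2m}.\tag{7}$$
Adding the two bounds completes the proof. ∎

### C.4 Proof of Theorem 4.1

Let $\mathcal E$ be the event that, on the whole unit circle,
$$\sigma_{\min}(Z)\ge\eta,\qquad\|Z\|^2\le CmN\Lambda,\qquad\|R\|\le\eta^2.$$
By Lemmas B.3 and C.1, $\mathbb P(\mathcal E^c)\le2/(NT)$. The loss is always at most $4D^2d$, as one sees from the first block column of $M_{\hat{\boldsymbol A}}-M_{\boldsymbol A^\star}$. So $\mathcal E^c$ contributes at most $8D^2d/(NT)$.

On $\mathcal E$, we have $\|u^*R\|\le\eta\|u^*Z\|$ for all $u$, and $\eta^3I\preceq\eta ZZ^*$. It follows that $e^{-4\eta}W\preceq\tilde W\preceq e^{4\eta}W$. Lemma B.1(2) and the operator monotonicity of the logarithm give
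$$\|\ln\tilde V_\zeta-F_\zeta\|\le4\eta,\qquad \|\tilde V_\zeta\|/\bar v\le C\Lambda.$$
Since $e^s-1-s\le\frac12s^2\max(1,e^s)$, on $\mathcal E$ we obtain
$$\mathcal J\le C\Lambda\Big(\int\|F_{\rho z}-(\ln\bar v)I\|_F^2+d\eta^2\Big).$$
Lemma C.2, Proposition C.1 and $m\ge T/(2\Lambda)$ finish the proof. ∎

### C.5 Proof of Theorem 4.2

Gaussianity was used only in Lemma B.3 and Proposition C.1. We replace them using the Efron–Stein inequality and Lindeberg's method.

**A regular event.** Call a *hybrid* any noise array in which a fixed set of entries has been replaced by independent standard Gaussians. For a hybrid, let $\mathcal G$ be the event that
$$\sup_{|z|=1}\|W(z)/(Nm)-I\|\le1/10$$
and that all entries with $t<T$ have modulus at most $c_0\sqrt N$. Here $c_0$ is a small absolute constant.

For fixed $z$ and a fixed unit vector $u$, the variables $|u^*Z(z)e_n|^2/m$ are independent and sub-exponential, with mean one. Apply Bernstein's inequality on a net of size $e^{Cd}$ in $u$ and a net of size $e^{C\Lambda}$ in $z$. The latter suffices because, by Markov's inequality, $Z$ is $e^{3\Lambda}$-Lipschitz outside probability $e^{-2\Lambda}$. Together with the sub-Gaussian tail bound for the entries, this gives $\mathbb P(\mathcal G^c)\le e^{-\Lambda}$ when $N\ge C_\gamma(d+\Lambda)$. The event $\mathcal G$ supplies the bounds on $Z$ required in $\mathcal E$.

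**Derivatives.** Fix $\zeta$ and an index $j=(t,i,n)$ with $t<T$. Let $f_j(u)$ be $F_\zeta$ with entry $j$ reset to $u$. Adding $s$ to that entry changes $W$ by
$$H_s=sr^t\big(z^te_ie_n^\top Z^*+\bar z^tZe_ne_i^\top\big)+s^2r^{2t}e_ie_i^\top .$$
On $\mathcal G$, for complex $|s|\le4c_0\sqrt{Nm}\,r^{-t}$, we have $\sup\|H_s\|_F\le Cc_0Nm$. The right side of Lemma B.1(3) is analytic on this disc, and
$$\|\iota^*(I+\mathcal T)^{-1}\iota-I\|_F\le2\sup\|\Theta\|_F\le Cc_0.$$
Composing with the power series of the logarithm extends $F_\zeta$ analytically in $s$, with increment at most one in Frobenius norm. Cauchy's estimates give, on $\mathcal G$,
$$\|f_j^{(l)}(u)\|_F\le C\big(r^t/\sqrt{Nm}\big)^l\qquad(l=1,2,3,\ \ |u|\le c_0\sqrt N).\tag{8}$$

Below, $f_j$ is evaluated at fresh variables independent of the hybrid. We discard the events on which $\mathcal G$ fails or a fresh variable exceeds $c_0\sqrt N$ in modulus. There are $O(dNT)$ such events, each of probability $O(e^{-\Lambda})$. Because $W\succeq\eta^3I$, the quantities integrated over them have second moments at most $C_\gamma(2NT)^{C}$, with an exponent independent of $C_0$. By Cauchy–Schwarz, their total contribution is at most $C_\gamma/(NT)$ when $C_0$ is large.

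**Variance.** Let $u,u'$ be fresh copies of entry $j$, whose current value is $\xi_j$. By (8),
$$\|f_j(u)-f_j(u')\|_F\le|u-u'|\Big(\|\partial_jF_\zeta\|_F+\frac{Cr^{2t}(|u|+|u'|+|\xi_j|)}{Nm}\Big).$$
Apply the Efron–Stein inequality, using the Poincaré inequality for the Gaussian entries with $t\ge T$. On $\mathcal G$, the right side of (6) is at most $Cqd^2/(Nm)$. Moreover, $\sum_jr^{4t}/(Nm)^2\le d/(Nm)$. Thus
$$\mathbb E\int\|F_{\rho z}-\mathbb EF_{\rho z}\|_F^2\le C_\gamma\frac{qd^2}{Nm}.$$

**Bias.** Replace the entries by Gaussians one at a time, expanding $f_j$ to second order at zero. The first two moments agree. By (8), the total change in $\mathbb EF_\zeta$ has Frobenius norm at most
$$C_\gamma\sum_jr^{3t}(Nm)^{-3/2}+\frac{C_\gamma}{NT}\le\frac{C_\gamma d}{\sqrt{Nm}}.$$
Together with (7) and $\nu\ge N/2$, this gives the conclusion of Proposition C.1 with constant $C_\gamma$. The argument of Appendix C.4 then applies unchanged. ∎

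## D Proof of the lower bounds

Throughout the proof of Theorem 4.3, $C_2$ is sufficiently large. Put $\ell=100\lambda^2$, $\alpha=1/(10\lambda)$ and
$$\Omega_j=\{\omega:\operatorname{dist}(\omega,\pi\mathbb Z)\le j\alpha\}.$$

### D.1 Three filters

**A low-pass filter.** Let
$$g(z)=\Big(\frac1{100\lambda}\sum_{j=1}^{100\lambda}z^j\Big)^\lambda.$$
Its coefficients are nonnegative, sum to one and are supported in $\{1,\dots,\ell\}$. For $\alpha\le|\omega|\le\pi$, we have $|g(e^{i\omega})|\le(\pi/10)^\lambda\le e^{-\lambda}$. Define
$$\varphi_\pm(\omega)=|g(\pm e^{i\omega})|^2,\qquad\varphi=\varphi_++\varphi_-,\qquad\bar\varphi=\int\varphi_+\ge1/\ell .$$

**Lemma D.1** (resonance). There is a real polynomial $f$ of degree at most $\ell$, without zeros in the closed unit disc, with $f(0)=1$. It satisfies $e^{-\lambda}/2\le|f|^2\le1.44$ on the circle and $|f|^2\le3e^{-\lambda}$ on $\Omega_2$.

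*Proof.* Let $\chi$ be the convolution of $\mathbf 1_{\Omega_3^c}$ with $\varphi_+/\bar\varphi$. It is an even trigonometric polynomial with values in $[0,1]$. The kernel has mass at most $\ell e^{-2\lambda}\le e^{-\lambda}$ outside $[-\alpha,\alpha]$. Hence $\chi\le e^{-\lambda}$ on $\Omega_2$, and $\chi+e^{-\lambda}\ge1$ outside $\Omega_4$.

The set $\Omega_4$ has normalized measure $8\alpha/\pi$. So $\bar\chi=\exp\int\ln(\chi+e^{-\lambda})$ lies in $[e^{-0.26},2]$. Take $f$ to be the outer factor of $(\chi+e^{-\lambda})/\bar\chi$ with $f(0)>0$. Lemma B.1(1) gives $f(0)=1$. ∎

For a small absolute constant $c_1$, define $\delta>0$ by
$$\delta^2=\frac{c_1}{N\ell\bar\varphi}\le c_1.$$

**Lemma D.2** (perturbation). There is a real polynomial $b(z)=1+\sum_{k=1}^{2\ell}b_kz^k$, without zeros in the closed unit disc, such that
$$\big||b|^2-1\big|\le2\delta\varphi\ \text{ on the circle},\qquad \sum_{k\ge1}b_k^2\le16\delta^2\bar\varphi,\qquad b_1\ge\delta\bar\varphi/5 .$$

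*Proof.* The integral $\int\ln[(1+\delta\varphi_+)(1-\delta'\varphi_-)]$ is positive at $\delta'=0$. At $\delta'=\delta$, it equals $\int\ln(1-\delta^2\varphi_+^2)<0$. Choose $\delta'\in(0,\delta)$ at which it vanishes, and let $b$ be the outer factor of this product with $b(0)=1$.

The first bound is immediate. The second follows from
$$\sum_{k\ge1}b_k^2=\int\big(|b|^2-1-\ln|b|^2\big)\le\int(|b|^2-1)^2.$$
For the third,
$$b_1=\int\cos\omega\,\ln|b|^2=\int\cos\omega\,\big[\ln(1+\delta\varphi_+)-\ln(1-\delta'\varphi_+)\big].$$
The bracket lies between $\delta\varphi_+/2$ and $3\delta\varphi_+$. Splitting at $|\omega|=\alpha$ gives
$$b_1\ge\tfrac\delta4(\bar\varphi-e^{-2\lambda})-3\delta e^{-2\lambda}\ge\delta\bar\varphi/5.\qquad∎$$

### D.2 Two families of systems

In case (a), let $p_1=T$. In case (b), let $p_1=\lceil p/2\rceil$. Set $J=\lceil T/p_1\rceil$. In both cases, $T\le Jp_1\le2T$ and $(N+1)J+1\le d$.

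The state consists of blocks $y^{(0)},\dots,y^{(J-1)}\in\mathbb R^{N+1}$ and a scalar $w$. Any remaining coordinates are white noise. Given $h=(h_k)_{1\le k\le Jp_1}$ with $h_k\in\mathbb R^{N+1}$, put $h^{(j)}(z)=\sum_{k=1}^{p_1}h_{jp_1+k}z^k$. With $z$ acting as the delay operator, consider
$$f\,y^{(0)}=\xi^{(0)},\qquad y^{(j)}=z^{p_1}y^{(j-1)}+\xi^{(j)},\qquad b^\theta\Big(w-\sum_{j<J}h^{(j)\top}y^{(j)}\Big)=\xi^w,\tag{9}$$
where $1\le j<J$ in the middle equation and the exponent $\theta$ is $0$ or $1$.

This is a system of the form (1) with at most $p_1+2\ell\le p$ lags. The $(w,w)$ entry of $A_1$ is $-\theta b_1$.

Suppose that the entrywise $\ell^1$ norm of $h$ is at most $1/2$. Bounding the diagonal, delay and $h$ terms separately gives
$$\|M_{\boldsymbol A}\|\le2.2+1+0.6\le4.$$
Solving (9) from left to right gives $\|L_{\boldsymbol A}\|\le CT^{3/2}e^{\lambda/2}$, so $\kappa\le e^\lambda$. The system therefore belongs to $\mathcal A_p(D,K)$.

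Give $h$ independent $\mathcal N(0,s^2)$ entries, with $s=(100NT)^{-2}$. By Markov's inequality, $\|h\|_1\le1/2$ with probability at least $0.99$. We first work with this unrestricted Gaussian prior.

The law of $y$ depends on neither $\theta$ nor $h$. Condition on $y$, and view $w$, over all times and trajectories, as a vector in $\mathbb R^{NT}$. Let $\mathcal Yh=\sum_jh^{(j)\top}y^{(j)}$. Let $B$ be multiplication by $b$ on each trajectory, truncated at time $T$. Then $Bw$ is centered Gaussian with covariance $S_\theta$, where
$$S_1=I+s^2B\mathcal Y\mathcal Y^\top B^\top,\qquad S_0=S_1+BB^\top-I.\tag{10}$$

### D.3 Masking the band

Let $v_{\omega,n}\in\mathbb C^{NT}$ equal $(e^{i\omega t})_{t<T}$ on trajectory $n$ and zero elsewhere.

**Lemma D.3.** With probability at least $0.8$ over $y$,
$$v_{\omega,n}^*S_1^{-1}v_{\omega,n}\le5\ell\qquad\text{for all }\omega\in\Omega_1\text{ and }n\le N.$$

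*Proof.* Let $\Xi^{(0)}(z)$ be the $(N+1)\times N$ noise series of the first block, extended beyond time $T$. Write $h(z)=\sum_kh_kz^k$. Then $\mathcal Y=\mathcal Y_0+\mathcal R$, where
$$\mathcal Y_0h=f(z)^{-1}h(z)^\top\Xi^{(0)}(z)\pmod{z^T}$$
and $\mathcal R$ collects the noise of the other blocks. The matrix $\mathcal R$ has at most $4N^2T^2$ entries, each centered with variance at most $T$. So $\|\mathcal R\|\le1/(2s)$ with probability at least $0.99$.

We next construct an analytic left inverse of $\Xi^{(0)}$. Apply Lemma B.3 to its transpose, with $r=1-1/(2T)$, and work on the resulting event. Let $\Pi_j$ delete row $j$, and put $\Delta_j=\det(\Pi_j\Xi^{(0)})$. By the Cauchy–Binet formula,
$$\eta^{2N}\le\sum_j|\Delta_j|^2\le\eta^{-2N}\qquad\text{on }|z|\le r.$$
Theorem B.1, applied to the functions $\eta^N\Delta_j$, gives analytic $u_j$ with $\sum_ju_j\Delta_j=1$ and $|u_j|\le C\eta^{-7N}$. Set
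$$U=\sum_ju_j\operatorname{adj}(\Pi_j\Xi^{(0)})\,\Pi_j .$$
Then $U\Xi^{(0)}=I_N$ and $\|U\|\le CN\eta^{-8N}$. Since $r^T\ge1/2$, Cauchy's estimates give $\sum_{t<T}\|U_t\|\le CNT\eta^{-8N}$.

For every complex vector $h$, the ridge regression identity implies
$$v^*S_1^{-1}v\le\|v-B\mathcal Yh\|^2+\|h\|^2/s^2 .\tag{11}$$
For $v=v_{\omega,n}$, choose
$$h(z)^\top=\frac{f(z)\,g(e^{i\omega}z)}{b(z)}\cdot\frac{e_n^\top U(z)}{1-e^{i\omega}z}\pmod{z^T}.$$
This choice is allowed because $g(0)=0$ and $Jp_1\ge T$.

At a point $z=e^{i\omega'}$, either $\omega'\in\Omega_2$ or $\operatorname{dist}(\omega+\omega',2\pi\mathbb Z)\ge\alpha$. In the first case $f$ is small, and in the second $g$ is small. The first fraction therefore has modulus at most $4e^{-\lambda/2}$ on the circle. Consequently, for $C_2$ large,
$$\|h\|\le CNT^{3/2}\eta^{-8N}e^{-\lambda/2}\le s.$$

By construction, $B\mathcal Y_0h=e_n^\top g(e^{i\omega}z)/(1-e^{i\omega}z)$ modulo $z^T$. Its coefficient at time $t$ on trajectory $n$ is $e^{i\omega t}\sum_{k\le t}g_k$. It thus differs from $v$ in at most $\ell$ entries, each by at most one. Also, $\|B\mathcal Rh\|\le1$. The right side of (11) is at most $(\sqrt\ell+1)^2+1\le5\ell$. ∎

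### D.4 Proof of Theorem 4.3

Work on the event of Lemma D.3. For a function $\psi$ on the circle, write
$$\mathsf T(\psi)=\sum_n\int\psi(\omega)\,v_{\omega,n}v_{\omega,n}^*.$$
Then
$$BB^\top-I=\mathsf T(|b|^2-1)-I_N\otimes HH^\top,\qquad H=(b_{t+k+1})_{0\le t<T,\,k\ge0}.$$
By Lemma D.2,
$$\|I_N\otimes HH^\top\|_F\le\sqrt N\sum_kkb_k^2\le32\sqrt N\ell\delta^2\bar\varphi\le32c_1.$$

Let $P=S_1^{-1/2}\mathsf T(\varphi)S_1^{-1/2}$. Since $S_1\succeq I$, we have $0\preceq P\preceq2I$. Use Lemma D.3 on $\Omega_1$, and the bound $\varphi\le2e^{-2\lambda}$ elsewhere. This gives
$$\operatorname{Tr}P\le N(10\ell\bar\varphi+2Te^{-2\lambda})\le11N\ell\bar\varphi.$$
The matrix $E=S_1^{-1/2}\mathsf T(|b|^2-1)S_1^{-1/2}$ satisfies $\pm E\preceq2\delta P$. Hence $\operatorname{Tr}[(2\delta P-E)(2\delta P+E)]\ge0$, and
$$\|E\|_F^2\le4\delta^2\|P\|_F^2\le8\delta^2\operatorname{Tr}P\le88c_1.$$
By (10), for $c_1$ small,
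$$\|S_1^{-1/2}S_0S_1^{-1/2}-I\|_F\le\sqrt{88c_1}+32c_1\le0.1.$$

The Kullback–Leibler divergence between the two conditional laws is at most half the square of this norm. By Pinsker's inequality, their total variation distance is at most $0.05$. Averaging over $y$ gives a distance of at most $0.25$. Conditioning the prior on $\|h\|_1\le1/2$ changes each law of the data by at most $0.01$.

We have obtained two priors on $\mathcal A_p(D,K)$ whose data laws are within $1/2$ in total variation. One entry of $A_1$ equals $0$ under the first and $-b_1$ under the second. Le Cam's method gives
$$\mathfrak R_1(p)\ge\frac{b_1^2}{16}\ge\frac{c_1\bar\varphi}{400N\ell}\ge\frac{c}{N\lambda^4}\ge\frac{c}{N^5\ln^4(2NT)}.\qquad∎$$

### D.5 Proof of Proposition 4.1

Give $A_1,\dots,A_q$ independent uniform entries in $\{\pm\delta\}$, where now $\delta^2=c_3/(NT)$ for a small constant $c_3$. Apply the sub-Gaussian operator norm bound at $O(q)$ equally spaced points of the circle, followed by Bernstein's inequality for polynomials. With probability at least $0.9$,
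$$\|M_{\boldsymbol A}\|\le\sup_{|z|=1}\Big\|\sum_kA_kz^k\Big\|\le C\delta\sqrt{q(d+\ln q)}\le\frac12 .$$
The last step uses $d\le N$ and $q\le T/\Lambda$. Call these sign patterns admissible. They satisfy $\|L_{\boldsymbol A}\|\le2$ and $\kappa\le3$.

Fix one of the $qd^2$ entries. At least $80\%$ of all patterns belong to admissible pairs that differ only in this entry. For such a pair, the Kullback–Leibler divergence is
$$\tfrac N2\|(M_{\boldsymbol A}-M_{\boldsymbol A'})L_{\boldsymbol A}\|_F^2\le8NT\delta^2=8c_3 .$$
By the two-point bound, the squared error on this entry, averaged over admissible patterns, is at least $c\delta^2$. Summing over the entries, as in Assouad's lemma, gives $\mathfrak R_q(q)\ge c\,qd^2/(NT)$. ∎
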